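\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}

\title{A short proof that stationary activity of an excitatory neuron
with delayed feedback stimulated with Poisson stream is non-Markov}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vidybida proved that, for a class of deterministic neurons with complete reset,
Poisson input and a delayed excitatory feedback line holding at most one impulse,
the stationary sequence of interspike intervals is not a Markov chain of any
finite order. We give a short proof under the same assumptions. It exhibits two
events which exclude each other for the neuron, but which would occur together
with positive probability in a Markov chain.
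\end{abstract}

\section{Introduction}

The simplest statistical model of a spike train treats its interspike intervals
(ISIs) as independent. Recorded spike trains often contradict this model
\cite{Lowen1992,Ratnam2000}, and the next candidate is a Markov chain of finite
order, which was tested against data in \cite{Ratnam2000}. Does a finite order
suffice at least for a neuron which forgets its past at every spike?

If the neuron receives its own output after a delay, the answer can be negative.
Kravchuk and Vidybida showed this for the binding neuron with threshold 2
\cite{Kravchuk2011,Vidybida2012}. Vidybida \cite{Vidybida2015} extended the result
to the stationary activity of every excitatory neuron with Poisson input which
satisfies the conditions recalled in Sec.~\ref{defs}. These proofs calculate joint
densities of consecutive ISIs by integrating over the state of the feedback line.
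They then divide one density by another and find in the quotient a
$\delta$-function whose position depends on the earliest ISI. For fast inhibitory
feedback, the same scheme is followed in \cite{Vidybida2018}, with a jump in place
of the $\delta$-function.

In this paper the theorem of \cite{Vidybida2015} is proved by a shorter route. Call
a run of consecutive ISIs an \emph{echo} if its total duration is exactly the delay.
It is known from \cite[Sec.~5.4]{Kravchuk2011} and \cite[Eq.~(16)]{Vidybida2015}
that echoes have positive probability. The new step is to compare two echoes. They
cannot overlap, because the line holds a single impulse. But the order of the ISIs
within an echo does not affect its probability, and this would force a Markov
chain to produce overlapping echoes. Gluing two admissible words along a common
part is a familiar test for finite memory in symbolic dynamics
\cite[Sec.~2.1]{Lind1995}, and our last step is a probabilistic form of that test.
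No result of the cited papers is assumed below.

\section{Definitions and assumptions}\label{defs}

The model and the labels of the conditions are those of \cite{Vidybida2015}.

\subsection{Neuron without feedback}

\begin{itemize}
\item Cond0: The neuron is deterministic: its output up to any moment is a
(measurable) function of its input up to that moment.
\item Cond1: The external input is a Poisson stream of excitatory impulses of
rate $\lambda$.
\item Cond2: Every spike coincides with the arrival of an input impulse.
\item Cond3: Every spike resets the neuron to one fixed standard state.
\item Cond4: Without feedback, an ISI has a bounded probability density $p^0$, and
$p^0(t)>0$ for all $t>0$.
\end{itemize}

\subsection{Feedback line action}

\begin{itemize}
\item Prop1: An impulse entering the line reaches the neuron after a time
$\Delta>0$.
\item Prop2: The line holds at most one impulse. A spike enters it if and only if
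it is empty. (It counts as empty at the moment when it delivers its impulse.)
\item Prop3: An impulse from the line acts on the neuron exactly as an external
one does.
\end{itemize}

Let $0=\tau_0<\tau_1<\dots$ be the spike times and $T_j=\tau_{j+1}-\tau_j$ the ISIs.
By Prop2 the line is occupied just after $\tau_j$. Let $S_j\in(0,\Delta]$ be the
\emph{time to live} of its impulse, so that this impulse reaches the neuron at
$\tau_j+S_j$. Then
\begin{equation}\label{rule}
S_{j+1}=S_j-T_j\ \text{ if } T_j<S_j,\qquad
S_{j+1}=\Delta\ \text{ if } T_j\ge S_j .
\end{equation}
After each $\tau_j$ the external input is a Poisson stream independent of the past.
Hence, by Cond3, the past influences the future only through $S_j$. As in
\cite{Vidybida2015}, the system is considered in a \emph{stationary regime}: the law
of the sequence $(S_j,T_j)_{j\ge0}$ is invariant under the shift $j\mapsto j+1$.

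\subsection{Proof outline}

\begin{definition}
The sequence $(T_j)$ is a Markov chain of order at most $n\ge0$ if, for every $m>n$,
the conditional law of $T_m$ given all earlier ISIs almost surely equals its
conditional law given the last $n$ of them.
\end{definition}

For $m=n+1$ this requires
\begin{equation}\label{markov}
\Prob(T_{n+1}\in\cdot\mid T_0,T_1,\dots,T_n)=
\Prob(T_{n+1}\in\cdot\mid T_1,\dots,T_n)\quad\text{a.s.}
\end{equation}

\begin{theorem}[Vidybida \cite{Vidybida2015}]\label{main}
Assume Cond0--Cond4 and Prop1--Prop3. In a stationary regime, relation
\eqref{markov} fails for every $n\ge0$. In particular, the ISIs do not form a Markov
chain of any finite order.
\end{theorem}

Fix $n\ge1$; the case $n=0$ is treated at the end. We consider two echoes and their
common part:
\begin{gather*}
A=\{T_0+\dots+T_n=\Delta\},\qquad B=\{T_1+\dots+T_{n+1}=\Delta\},\\
Y=(T_1,\dots,T_n).
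\end{gather*}
We show that $A$ and $B$ exclude each other, and that they have the same conditional
probability given $Y$, which is not identically zero. Such events cannot be
conditionally independent given $Y$, whereas \eqref{markov} would make them so.

\section{The proof}

\subsection{The two echoes exclude each other}\label{exclude}

On $A$ the neuron fires at $\tau_0+\Delta$. Almost surely no external impulse arrives
at that exact moment. By Cond2 the triggering impulse then comes from the line,
which it entered at $\tau_0$. Thus $S_0=\Delta$ almost surely on $A$. Likewise,
$S_1=\Delta$ almost surely on $B$. But on $A$ we have $T_0<\Delta$, since $n\ge1$, so
$S_0=\Delta$ and \eqref{rule} give $S_1=\Delta-T_0<\Delta$. Therefore
\begin{equation}\label{disjoint}
\Prob(A\cap B)=0 .
\end{equation}

\subsection{The beginning and the end of an echo}

If no external impulse arrives in $(0,\Delta)$, then $T_0\ge S_0$ by Cond2, and so
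$S_1=\Delta$. By stationarity,
\begin{equation}\label{a}
a:=\Prob(S_0=\Delta)=\Prob(S_1=\Delta)\ge e^{-\lambda\Delta}>0 .
\end{equation}

Next, consider an ISI which begins with time to live $s$. The line has no effect
before $s$, so on $(0,s)$ this ISI has density $p^0$. Let $q(s)$ be the probability
that it equals $s$ exactly. Then
\begin{equation}\label{q}
q(s)=p^0(s)/\lambda\quad\text{for almost every } s\in(0,\Delta).
\end{equation}
To see this, let $V_k(s)$ be the volume of the set of those $0<u_1<\dots<u_k<s$ for
which the neuron, started in its standard state and given impulses at
$u_1,\dots,u_k,s$, first fires at $s$. (For $k=0$ the volume is $1$ or $0$.) By Prop3,
the origin of the impulse at $s$ does not matter. The Poisson stream has exactly $k$
impulses in $(0,s]$, located in $du=du_1\cdots du_k$, with probability
$\lambda^ke^{-\lambda s}du$. Its first $k+1$ impulses are located in $du\,ds$ with
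probability $\lambda^{k+1}e^{-\lambda s}du\,ds$. Hence, using Cond2,
\[
q(s)=\sum_{k\ge0}\lambda^{k}e^{-\lambda s}V_k(s),\qquad
p^0(s)=\sum_{k\ge0}\lambda^{k+1}e^{-\lambda s}V_k(s)\quad\text{a.e.},
\]
which proves \eqref{q}.\footnote{The inequality $a>0$ and the relation \eqref{q} appear
in \cite[Secs.~3.2, 3.3]{Vidybida2015}. The latter is an instance of the Mecke formula
for Poisson processes.}

\subsection{The two echoes are equally likely given $Y$}

Let $D=\{y\in(0,\infty)^n: y_1+\dots+y_n<\Delta\}$, and for $y\in D$ put
\[
w(y)=\frac a\lambda\,p^0(y_1)\cdots p^0(y_n)\,p^0(\Delta-y_1-\dots-y_n).
\]
By \eqref{a} and Cond4, $w>0$ on $D$.

By Sec.~\ref{exclude}, up to a null set, $A$ occurs exactly when $S_0=\Delta$, the
ISIs $T_0,\dots,T_{n-1}$ end before the line delivers its impulse, and $T_n$ equals
the remaining time to live $\Delta-T_0-\dots-T_{n-1}$. These three requirements
contribute, in turn, the factor $a$, $n$ factors $p^0$, and one factor $q$. So by
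\eqref{q}, for every Borel set $C\subset D$,
\begin{equation}\label{echo}
\Prob\bigl(A,\ (T_0,\dots,T_{n-1})\in C\bigr)=\int_C w(y)\,dy .
\end{equation}

We use \eqref{echo} twice. First, shifting the indices by one gives
$\Prob(B,\,Y\in C)=\int_C w$, by stationarity. Second, on $A$ the vector $Y$ is the
image of $(T_0,\dots,T_{n-1})$ under the map
\[
(y_1,\dots,y_n)\mapsto(y_2,\dots,y_n,\ \Delta-y_1-\dots-y_n).
\]
This is an affine bijection of $D$ with determinant $\pm1$, and it only permutes the
$n+1$ factors $p^0$ in $w$. So $\Prob(A,\,Y\in C)=\int_C w$ as well. Since $Y\in D$ on
both $A$ and $B$, we conclude that
\begin{equation}\label{h}
h:=\Prob(A\mid Y)=\Prob(B\mid Y)\quad\text{a.s.},\qquad
\E[h]=\int_D w(y)\,dy>0 .
\end{equation}

\subsection{The Markov property fails}

Suppose that \eqref{markov} holds. The event $B$ is determined by $(Y,T_{n+1})$, so
$\Prob(B\mid T_0,Y)=\Prob(B\mid Y)=h$. The event $A$ is determined by $(T_0,Y)$, so
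by \eqref{h}
\begin{equation}\label{end}
\Prob(A\cap B)=\E\bigl[\mathbf 1_A\,\Prob(B\mid T_0,Y)\bigr]
=\E[\mathbf 1_A\,h]=\E[h^2]>0 .
\end{equation}
This contradicts \eqref{disjoint}. Thus \eqref{markov} fails for every $n\ge1$, which
already rules out every finite order.

Finally, for $n=0$ relation \eqref{markov} says that $T_0$ and $T_1$ are independent.
In that case, almost surely on $\{T_0+T_1=\Delta\}$, the number $\Delta-T_0$ is one of
the countably many atoms of the law of $T_1$. This is impossible, because by
\eqref{echo} with $n=1$ the variable $T_0$ has a positive density on that event.
Theorem~\ref{main} is proved. \qed

\section{Conclusions and Discussion}

We have obtained the theorem of \cite{Vidybida2015}, under its original assumptions,
from two properties of echoes: they do not overlap, and their law is symmetric in
the ISIs. The only joint law calculated is the product \eqref{echo}. The proof needs
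neither the integral equation for the stationary time to live, nor the splitting of
its range into $n+2$ parts, nor the law of an ISI which outlasts the feedback
impulse, nor quotients of singular densities. Of Cond4 it uses only that $p^0$
exists and is positive on $(0,\Delta)$.

The argument also identifies an error made by the natural Markov approximation. For
$n\ge1$, take the stationary Markov chain of order at most $n$ in which $n+1$
consecutive ISIs have the same law as for the neuron. By \eqref{h} and \eqref{end},
this chain gives the event $A\cap B$ a probability of at least
$\bigl(\int_D w\bigr)^2>0$, while for the neuron that event has probability zero.

The method relies on the feedback impulse being able to trigger a spike, so it does
not cover the inhibitory feedback of \cite{Vidybida2018}. It also uses the Poisson
character of the input, both in the restart at each spike and in \eqref{q}. The
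extension to renewal input suggested in \cite{Vidybida2015} is not addressed here.

\end{document}
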